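# A two-bundle method for sums of two pseudoconvex functions and a superpolynomial lower bound for methods that see only the sum

Claude

*Autonomous unpublished manuscript*

**Abstract**
Bundle methods for a composite objective $f+h$ often store the information on the two terms separately. We show that this information can make the difference between polynomial and superpolynomial oracle complexity. Let $f$ and $h$ be 1-Lipschitz and pseudoconvex on the box $[-1,1]^N$, in which all queries must lie. The task is to come within distance $\epsilon$ of a point where the slope of $f+h$ is at most $\epsilon$. With a first-order oracle for each term, a deterministic method does this in $O(N\log^2(2N/\epsilon))$ calls. This order is optimal among deterministic methods for $N\ge3$ and small $\epsilon\le1/N$. With an oracle for the sum alone, every method, randomized or not, needs $2^{\Omega(\sqrt{\min\{N,\log(1/\epsilon)\}})}$ calls in the worst case, even if both terms are smooth. Neither term is required to be convex in that bound. For convex $f$ we prove a gap for deterministic methods: in the plane, the sum oracle requires $\Omega(\epsilon^{-1/6})$ calls.

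**Keywords** Composite optimization · Disaggregated bundle methods · Pseudoconvex functions · Oracle complexity

**Mathematics Subject Classification** 90C26 · 90C60 · 65K05

## 1 Introduction

We study the composite problem

$$\min_{x\in X}\ \psi(x):=f(x)+h(x),\qquad X=[-1,1]^N,\tag{1.1}$$

where $f$ and $h$ are Lipschitz and pseudoconvex, and possibly nondifferentiable. Each term can be minimized by cutting planes, but their sum may have many local minimizers. Several familiar models have this form.

**Example 1** (Concave regularization) The objective $\frac12\|Ax-b\|^2+\log(1+\|x\|_1)$ is the sum of a convex and a pseudoconvex function. The logarithm may be replaced by any $C^1$ function with positive derivative.

**Example 2** (Fractional and multiplicative problems) If $u\ge0$ is convex, $v>0$ is concave and both are differentiable, then $u/v$ is pseudoconvex. Hence (1.1) covers sums of two such ratios. After taking logarithms, it also covers products of two positive convex functions.

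**Example 3** (DC problems with one nonconvex direction) Let $\psi(x)=f_1(x)-\phi(\langle w,x\rangle)$ with $f_1$ and $\phi$ convex. For large $\lambda$, the function $h(x)=\lambda\langle w,x\rangle-\phi(\langle w,x\rangle)$ is pseudoconvex on $X$, and $\psi-h$ is convex.

Such structures are classical in global optimization [5]. Exact global minimization over a polytope is NP-hard already for a quadratic with one negative eigenvalue [6], and approximation schemes such as [7] have cost polynomial in $1/\epsilon$. Bundle methods look for stationary points instead. Some build one model of the whole objective [2], while others keep a model for each term [3, 4]. In particular, Pang, Wang and Meng [1] treat the unconstrained sum of a convex and a lower-$C^2$ function with two bundles, because adding two cutting-plane models gives a tighter approximation than modelling the sum. Their convergence theorem does not quantify this advantage.

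In convex optimization, gains from access to the individual terms are proved in [8, 9], and gains from keeping more cuts in [10]. For global minimization from function values, the lower bound of [18] shows that a small bounded perturbation can destroy the information in a convex term. For stationary points, lower bounds are known for general smooth functions [11–13], weakly convex functions [14] and Lipschitz functions [15–17]. These bounds do not provide a decomposition that makes the problem easy.

The comparison of models in [1] suggests a question about information. Can two oracles make stationarity tractable on a class where no use of the sum oracle can? We prove that they can.

(i) With separate oracles, an $\epsilon$-stationary point of (1.1) is found in $O(N\log^2(2N/\epsilon))$ calls when both terms are 1-Lipschitz (Theorem 4.1). For $N\ge3$ and small $\epsilon\le1/N$, deterministic methods need $\Omega(N\log^2(1/\epsilon))$ calls (Theorem 4.2).

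(ii) With the sum oracle, every randomized method needs $2^{\Omega(\sqrt{\min\{N,\log(1/\epsilon)\}})}$ calls, even for smooth pseudoconvex terms (Theorem 5.1). This is the main result. At $\epsilon=2^{-N}$, the two costs are $O(N^3)$ and $2^{\Omega(\sqrt N)}$.

(iii) For deterministic methods, a gap already appears for $N=2$, with $f$ convex and $h$ a concave quadratic of rank one (Theorem 5.2).

All queries are restricted to $X$. We know of no earlier superpolynomial gap between the two oracle models for finding stationary points of smooth functions.

The method in (i) combines the parametric viewpoint of [5], the center-of-gravity method [20] and a trapping argument in the spirit of [11, 12]. The proof of (ii) hides a long descent path, an idea that goes back to Aldous [19]. The new difficulty is to hide such a path inside a function that is a sum of two pseudoconvex terms. We do this with a secret family of nonintersecting hyperplanes, which each term reveals and which cancels in the sum.

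Section 2 fixes the definitions and the quoted results. Section 3 states the method, and Section 4 determines its complexity. Section 5 proves the lower bounds for the sum oracle. Section 6 concludes.

## 2 Preliminaries

### 2.1 Concepts and properties

The norm is Euclidean, $\partial$ is the Clarke subdifferential, $N_X$ is the normal cone of $X$, and $s_+=\max\{s,0\}$.

**Definition 2.1** A function $u$, locally Lipschitz on a neighborhood of a convex set $Q$, is *pseudoconvex* on $Q$ if, for all $x,x'\in Q$ and $g\in\partial u(x)$,

$$u(x')<u(x)\quad\Longrightarrow\quad\langle g,x'-x\rangle<0.$$

A pair $(f,h)$ is *admissible* if both functions are pseudoconvex and 1-Lipschitz on $X$. It is *smooth admissible* if both also have 1-Lipschitz gradients on $X$.

Convex functions are pseudoconvex. The property is preserved by positive scaling, invertible affine changes of variables and the addition of unused variables.

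**Definition 2.2** The *slope* of $\psi$ at $\bar x\in X$ is

$$\limsup_{X\ni x\to\bar x}\frac{(\psi(\bar x)-\psi(x))_+}{\|x-\bar x\|}.$$

A point $\hat x\in X$ is *$\epsilon$-stationary* if some $\bar x\in X$ with $\|\bar x-\hat x\|\le\epsilon$ has slope at most $\epsilon$.

For $\psi\in C^1$, the slope equals $\operatorname{dist}(0,\nabla\psi(\bar x)+N_X(\bar x))$.

**Lemma 2.1** *If $(f,h)$ is smooth admissible and $\hat x$ is $\epsilon$-stationary, then $\langle\nabla\psi(\hat x),x-\hat x\rangle\ge-8\sqrt N\epsilon$ for all $x\in X$.*

*Proof* The diameter of $X$ is $2\sqrt N$, so $\langle\nabla\psi(\bar x),x-\bar x\rangle\ge-2\sqrt N\epsilon$. The gradient of $\psi$ is 2-Lipschitz and has norm at most 2. Replacing $\bar x$ by $\hat x$ therefore changes the inner product by at most $4\sqrt N\epsilon+2\epsilon$. □

We quote three results.

**Theorem 2.1** [21] *A half-space whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume.*

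**Theorem 2.2** [11] *There is $c_0>0$ such that the following holds for all small $\epsilon$. A deterministic method that finds a point of slope at most $\epsilon$ for every function with 1-Lipschitz gradient on $[-1,1]^2$ needs at least $c_0\epsilon^{-1/2}$ evaluations of the function and its gradient in the worst case.*

**Theorem 2.3** [22] *Suppose that finitely many triples $(x^i,u_i,g^i)$ satisfy*

$$u_i-u_j-\langle g^j,x^i-x^j\rangle\ge\frac1{2M}\|g^i-g^j\|^2\quad\text{for all }i,j.$$

*Then some convex function on $\mathbf R^N$ with $M$-Lipschitz gradient has value $u_i$ and gradient $g^i$ at each $x^i$.*

### 2.2 The two oracles and a smooth maximum

At $x\in X$, the *separate oracle* returns $f(x)$, $h(x)$ and some $g_f\in\partial f(x)$, $g_h\in\partial h(x)$. The *sum oracle* returns only $\psi(x)$ and some element of $\partial\psi(x)$. A method must work for every valid choice of subgradients. The lower bounds place no limit on memory or computation.

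We use the regularized maximum [23, Chapter I, Lemma 5.18]. Let $\zeta_1,\zeta_2,\dots$ be independent random variables with a fixed even $C^\infty$ density supported in $[-\frac12,\frac12]$, and put

$$R(u_1,\dots,u_r):=\mathbf E\max_i\,(u_i+\zeta_i).$$

The following properties follow from this formula.

(R1) $R$ is smooth and convex, and $\max_iu_i\le R(u)\le\max_iu_i+\frac12$. For one argument, $R(u_1)=u_1$.

(R2) Its first partial derivatives are nonnegative and sum to 1. Its second partial derivatives are bounded by an absolute constant.

(R3) If $u_i\le u_j-1$ for some $j$, then $\partial_iR(u)=0$, and $u_i$ can be deleted without changing the value.

## 3 The two-bundle algorithm

Let $(f,h)$ be admissible and $\epsilon\in(0,1]$. Set

$$\tau=\frac{\epsilon^2}4,\qquad\eta=\frac{\epsilon\tau}4,\qquad\bar n=\Big\lceil3N\ln\frac{2\sqrt N}\eta\Big\rceil,\qquad t_i=f(0)+i\tau\quad(i\in\mathbf Z).$$

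The method searches over the levels $t_i$ of $f$. At each level it visits, it approximately minimizes $h$ subject to $f\le t_i$, using cuts from both terms.

**Procedure Level$(i)$** Start with $P=X$ and repeat the following $\bar n$ times.

1. Call the separate oracle at the centroid $x$ of $P$.
2. Put $g=g_f$ if $f(x)>t_i+\eta$, and $g=g_h$ otherwise.
3. If $g=0$, leave the loop. Otherwise replace $P$ by $\{x'\in P:\langle g,x'-x\rangle\le0\}$.

Among the queried points with $f\le t_i+\eta$, let $u^i$ have the least value of $h$, and return $V_i=t_i+h(u^i)$. If there is no such point, return $V_i=+\infty$.

**Algorithm 1** *(Two-bundle level search)*

**Step 0 (Initialization):** Let $r$ be the least power of two with $r\tau\ge2\sqrt N$. Set $k=0$ and run Level$(0)$.

**Step 1 (Stopping criterion):** If $r=1$, return $\hat x=u^k$.

**Step 2 (Trial levels):** Replace $r$ by $r/2$. Run Level$(k-r)$ and Level$(k+r)$.

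**Step 3 (Center update):** Replace $k$ by an index $i\in\{k-r,k,k+r\}$ with the least $V_i$. Go to Step 1. □

**Remark 3.1** Exact centroids are expensive to compute, but the next proof uses only the decrease of volume. The ellipsoid method may be used instead, with $O(N)$ times as many calls and polynomially many arithmetic operations.

**Lemma 3.1** *For every $x\in X$ with $f(x)\le t_i$, we have $V_i\le t_i+h(x)+\eta$.*

*Proof* Suppose not. Then every queried point satisfies $f>t_i+\eta$ or $h>h(x)+\eta$. On the set

$$X'=x+\frac{\eta}{2\sqrt N}(X-x)\subseteq X$$

we have $f\le t_i+\eta$ and $h\le h(x)+\eta$. By pseudoconvexity, every point of $X'$ satisfies every cut strictly. Thus no cut has $g=0$, and the final set $P$ contains $X'$. Theorem 2.1 gives

$$\Big(\frac\eta{2\sqrt N}\Big)^N\le(1-1/e)^{\bar n}<e^{-\bar n/3},$$

contrary to the choice of $\bar n$. □

## 4 The complexity with separate oracles

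**Lemma 4.1** *At termination, $V_k$ is finite and $V_k\le V_{k\pm1}$.*

*Proof* For a level that is not visited, let $V_i$ denote the outcome of any run of Level$(i)$. We claim that $V_k\le V_{k\pm r}$ whenever Step 1 is reached.

Initially $V_0\le\psi(0)$, because the first centroid is $0$. On $X$, each term differs from its value at $0$ by at most $\sqrt N$. Hence $V_{-r}=+\infty$ and $V_r>\psi(0)$. Steps 2 and 3 preserve the claim and do not increase $V_k$. □

**Theorem 4.1** *For every admissible pair and every $\epsilon\in(0,1]$, Algorithm 1 returns an $\epsilon$-stationary point after $O(N\log^2(2N/\epsilon))$ calls to the separate oracle.*

*Proof* The algorithm visits $O(\log(2N/\epsilon))$ levels and makes at most $\bar n$ calls at each.

Put $t=t_k$. Lemmas 3.1 and 4.1 give, for either sign and all $x\in X$,

$$f(x)\le t\pm\tau\quad\Longrightarrow\quad h(\hat x)\le h(x)\pm\tau+\eta.\tag{4.1}$$

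Since $\eta<\tau$, the lower sign with $x=\hat x$ shows that $f(\hat x)>t-\tau$. Also $f(\hat x)\le t+\eta$. Thus $\hat x$ belongs to the compact set

$$S=\{x\in X:|f(x)-t|\le\tau\}.$$

As in Ekeland's principle, let $\bar x$ minimize $\psi+\epsilon\|\cdot-\hat x\|$ on $S$. By (4.1) with the upper sign,

$$\epsilon\|\bar x-\hat x\|\le\psi(\hat x)-\psi(\bar x)\le2(\tau+\eta)\le\epsilon^2.$$

Suppose that $f(\bar x)=t\pm\tau$, and put $s=t-f(\hat x)\ge-\eta$. Then (4.1) gives $\psi(\bar x)\ge\psi(\hat x)+s-\eta$. The Lipschitz bound on $f$ gives $\|\bar x-\hat x\|\ge\tau-|s|$. Therefore

$$\psi(\bar x)+\epsilon\|\bar x-\hat x\|-\psi(\hat x)\ge s-\epsilon|s|-\eta+\epsilon\tau\ge\epsilon\tau-3\eta>0,$$

a contradiction.

Hence $|f(\bar x)-t|<\tau$, and $\bar x$ is a local minimizer of $\psi+\epsilon\|\cdot-\hat x\|$ on $X$. The slope of $\psi$ at $\bar x$ is thus at most $\epsilon$. □

Both logarithms are necessary. The next proof places a copy of the resisting oracle of Nemirovski and Yudin [20] at each position of a binary search. A similar nesting appears in the lower bound for Tarski fixed points [24].

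**Theorem 4.2** *There are $c_1,\epsilon_0>0$ such that the following holds for $N\ge3$ and $\epsilon\le\min\{\epsilon_0,1/N\}$. A deterministic method needs at least $c_1N\log^2(1/\epsilon)$ separate calls in the worst case to find an $\epsilon$-stationary point of an admissible pair. This holds even for convex $f$ and a known concave quadratic $h$.*

*Proof* Let $m=\lfloor(N-1)/2\rfloor$, let $D\ge3$ be an integer, and put $K=4^D$. Use variables $z\in[0,K]$ and $y=(y^0,y^1)\in[-1,1]^{2m}$. For $0\le k\le K$ take sign vectors $s^k_1,\dots,s^k_D\in\{\pm1\}^m$, and set

$$c^k_i=\sum_{l=1}^i4^{-l}s^k_l,\qquad\varphi_k(y)=\max_{1\le i\le D}4^{-i}\Big(\|y^{k\bmod2}-c^k_i\|_\infty-\frac{4^{-i}}2\Big).$$

Then $\varphi_k<\frac12$ on the box, and $\varphi_k\le-16^{-D}/6$ when its block equals $c^k_D$. For $k^*\in\{0,\dots,K\}$, define

$$b(z)=\max\big\{K-z-(K-k^*)(z-k^*+1)_+^2,\ \ z-k^*(k^*+1-z)_+^2\big\}.$$

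Both branches vanish at $k^*$. We have $0\le b\le K$, and $b$ decreases toward $k^*$ at rate at least 1. Moreover, $b=K-z$ for $z\le k^*-1$ and $b=z$ for $z\ge k^*+1$. With $\nu=64^{-D}/4$, let

$$\psi=\max\Big\{\nu b(z),\ \max_k\big[\varphi_k(y)-4(|z-k|-\tfrac12)_+^2\big]\Big\},\qquad h=-4(z+1)^2.$$

Then $f=\psi-h$ is convex and $h$ is pseudoconvex. Only the indices with $|z-k|<1$, of which there are at most two, can be active.

*Choice of the signs.* At a query, treat each such $k$ that still has a free sign. Suppress $k$ and the block index. Take the first $i$ for which $s_i$ has a free entry. Among its free entries choose $j$ maximizing $|y_j-c_{i-1,j}|$, and fix its sign so that

$$|y_j-c_{i,j}|=|y_j-c_{i-1,j}|+4^{-i}.$$

Whatever signs are chosen later, $u=\|y-c_i\|_\infty\ge4^{-i}$ is attained at an entry already fixed. The $i$th term of $\varphi_k$ is at least $4^{-i}u/2$, and later terms are at most $4^{-i}u/3$. Thus $\varphi_k(y)$ and one subgradient are determined, and $\varphi_k(y)\ge16^{-D}/2>\nu b(z)$.

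*Choice of $k^*$.* It follows that $b$ affects an answer only if all signs of the integer nearest to $z$ were fixed before the query. Maintain an interval of candidates for $k^*$. When the last sign of an index $k$ is fixed, delete $k-1,k,k+1$ and keep the longer remaining side. This determines $b$ on $[k-\frac12,k+\frac12]$. The number of candidates plus 3 decreases by a factor of at most 2.

During $mD^2/2$ queries, at most $D$ indices are completed, so at least two candidates remain. Choose $k^*$ at distance at least $\frac12$ from the $z$-coordinate of the output, and fix the remaining signs arbitrarily.

*The slope.* At a point with $z\ne k^*$, let $y^*$ have the blocks $c_D^k$ for the indices with $|z-k|<1$. Move with velocity $y^*-y$ in $y$, and with speed $\iota=16^{-D}/48$ toward $k^*$ in $z$. An active branch containing $\varphi_k$ has $\varphi_k(y)\ge0$, so it decreases at rate at least $16^{-D}/6-4\iota=4\iota$. The branch $\nu b$ decreases at rate at least $\nu\iota$.

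Rescale $z$ to $[-1,1]$ and divide both terms by $2^{O(D)}$ to obtain an admissible pair. The output is then not $\epsilon$-stationary if $\epsilon\le2^{-CD}/\sqrt N$, for an absolute constant $C$. Since $\epsilon\le1/N$, we may take $D$ proportional to $\log(1/\epsilon)$. □

**Remark 4.1** Theorem 4.1 does not extend to three terms. If $\varphi$ has 1-Lipschitz gradient on $[-1,1]^2$, then $\varphi+\frac12(x_1+2)^2+\frac12(x_2+2)^2$ is convex. Hence $\varphi$ is the sum of a convex function and two fixed pseudoconvex functions, and Theorem 2.2 applies even with three oracles.

## 5 Lower bounds for the sum oracle

We first construct the hard functions, then prove the randomized bound, and finally treat convex $f$.

### 5.1 The construction

Fix an integer $d\ge2$, and put

$$K=2^d-1,\qquad n=24d,\qquad\theta=\frac1{100},\qquad\delta=\frac\theta K,\qquad Z=4K\cdot100^d,\qquad\bar t=\frac Z\delta.$$

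We work with points $x=(z,y)$ in the box $Q=[0,Z]\times Y$, where $Y=[-1,1]^{dn}$. The vector $y$ consists of blocks $y^0,\dots,y^{d-1}\in\mathbf R^n$.

**Keys.** For $1\le k\le K$, let the *level* $\ell(k)$ be the exponent of the largest power of two dividing $k$. Choose a *key* $\xi_k\in\{\pm1\}^n$ and define

$$e_k(y)=1-\frac1n\langle\xi_k,y^{\ell(k)}\rangle\in[0,2].$$

This affine function vanishes when block $\ell(k)$ equals $\xi_k$. At a point chosen independently of a random key, it is close to 1 with high probability.

**Leaves.** Fix a smooth nondecreasing function $\sigma$ with $\sigma=0$ on $(-\infty,0]$ and $\sigma=1$ on $[1,\infty)$. Set

$$\alpha_k(t)=100^{\ell(k)+1}\sigma(2t-2k+1),\qquad L(t,y)=\delta t+\sum_{k=1}^K\alpha_k(t)\big(e_k(y)+\theta\big).\tag{5.1}$$

The amplitude $\alpha_k$ changes only during $[k-\frac12,k]$. Both $L$ and $\omega:=\partial_tL$ are affine in $y$, and $\omega\ge\delta$. Since $L(0,y)=0$, the equation

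$$z=L(T(z,y),y)$$

defines a smooth function $T:Q\to[0,\bar t]$. Its level sets, called *leaves*, are hyperplane sections of $Q$. Note that $L(t,y)\le Z-1$ for $t\le K$.

**Path.** Define a smooth curve $p(t)\in Y$ with $p(0)=0$. During $[k-1,k-\frac12]$, block $\ell(k)$ moves from its previous value to $\xi_k$, with interpolation weight $\sigma(2t-2k+2)$. All blocks are otherwise constant.

**Walls.** Fix a smooth convex nondecreasing function $\vartheta$ with

$$\vartheta(s)=0\quad(s\le\tfrac1{16}),\qquad\vartheta(s)=s^2\quad(s\ge\tfrac14).$$

To obtain one, choose $\vartheta''\ge0$ with mass $\frac12$ and barycenter $\frac18$ on $[\frac1{16},\frac14]$. Put $c=2/\theta^2$, $q=16cd$ and $G(y)=c\|y\|^2/n$. For $a=0,\dots,K-1$, define

$$z_a(t,y)=L(t,y)-L(a,y),\qquad H_a(t)=R\big(100,\alpha_{a+1}(t),\dots,\alpha_K(t)\big),$$

$$P_a=H_a^2\,\vartheta(z_a/H_a),\qquad W_a=e^{G}P_a^{\,q}.$$

Write $m_a(t)=\max\{100,\alpha_{a+1}(t),\dots,\alpha_K(t)\}$, so that $m_a\le H_a\le m_a+\frac12$. The *wall* $W_a$ vanishes when the height $z_a$ above leaf $a$ is at most $H_a/16$. When $z_a\ge H_a/4$, we have $P_a=z_a^2$, so the wall does not depend on $H_a$.

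**Objective.** With $\kappa=\delta/(4dn)$, let

$$B(t,y)=3-\frac t{\bar t}+\frac{\kappa\|y-p(t)\|^2}{\omega(t,y)}.$$

Then $2\le B\le4$ on $[0,\bar t]\times Y$. Finally, set

$$\Psi=R(B,W_0,\dots,W_{K-1}),\qquad\psi(z,y)=\Psi(T(z,y),y).\tag{5.2}$$

The term $B$ creates a valley that descends along the path. The walls conceal it from a method that lacks the keys.

All these formulas extend smoothly to a neighborhood of their domains. The values and first two derivatives of $L,\omega,1/\omega,p,H_a,P_a,e^G$ and $B$ are bounded by $2^{O(d)}$, and $q=O(d)$. By (R2) and the chain rule, there is an absolute constant $C_0\ge1$ such that, for all keys,

$$\Lambda:=2^{C_0d^2}\ge16$$

bounds $Z,\bar t,1/\kappa,\omega$ and $1/\omega$. It also bounds the norms of the first two derivatives of $L,\Psi$ on $[0,\bar t]\times Y$ and of $T,\psi$ on $Q$.

### 5.2 Randomized methods

We first show that $\psi$ has the required decomposition. Write $\partial_v$ for differentiation in $y$ along $v$ with $t$ fixed, and put

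$$\mathcal L_vu:=\partial_v^2u+2\,\partial_vu\,\frac{\partial_v\omega}\omega=\frac1\omega\,\partial_v^2(\omega u).$$

**Lemma 5.1** *On $[0,\bar t]\times Y$, we have $\mathcal L_v\Psi\ge\Lambda^{-2}\|v\|^2$ for all $v$.*

*Proof* First, $\mathcal L_vB=2\kappa\|v\|^2/\omega\ge\Lambda^{-2}\|v\|^2$.

Consider a wall at a point where it is positive, and put

$$s=\partial_v\ln W_a,\qquad\gamma=\partial_vG,\qquad\beta=\partial_v\omega/\omega.$$

Since $z_a$ is affine in $y$, the function $P_a$ is convex in $y$. Using this and $q\ge4$, we get

$$\frac{\mathcal L_vW_a}{W_a}\ge s^2-\frac{(s-\gamma)^2}q+\partial_v^2G+2s\beta\ge\partial_v^2G-2\beta^2-\frac{2\gamma^2}q.$$

By (5.1), $|\beta|\le\|v\|/(\theta\sqrt n)$. Also $\partial_v^2G=2c\|v\|^2/n$ and $\gamma^2\le4c^2d\|v\|^2/n$. Hence

$$\mathcal L_vW_a\ge\frac c{2n}W_a\|v\|^2.$$

By (R1) and (R2), $\mathcal L_v\Psi$ is at least the convex combination of $\mathcal L_vB$ and the $\mathcal L_vW_a$ with weights $\partial_iR$. By (R3), a wall with positive weight satisfies $W_a>B-1\ge1$. The claim follows because $n\le1/\kappa\le\Lambda$. □

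**Lemma 5.2** *For $\lambda=16\Lambda^6$, the functions $f=\psi+\lambda T$ and $h=-\lambda T$ are pseudoconvex on $Q$.*

*Proof* Let $x=(z,y)$ and $x'=(z',y')$ be distinct points of $Q$. With $t=T(x)$, implicit differentiation gives

$$\langle\nabla T(x),x'-x\rangle=\frac{z'-L(t,y')}{\omega(t,y)}.$$

This has the sign of $T(x')-t$, which proves the claim for $h$.

Put $v=y'-y$, and let $F(s)$ and $t(s)$ be the values of $f$ and $T$ at $x+s(x'-x)$, for $s\in[0,1]$. Since $L(t(s),y+sv)$ is affine in $s$,

$$\omega\,t''+\omega_t\,(t')^2+2t'\,\partial_v\omega=0.\tag{5.3}$$

Suppose that $F'(s)=0$, that is,

$$(\lambda+\Psi_t)\,t'=-\partial_v\Psi.\tag{5.4}$$

Then $|t'|\le2\Lambda\|v\|/\lambda$. Also $v\neq0$, since otherwise $t'=0$ and $z'=z$. Substituting (5.3) and (5.4) in the second derivative of $F$ yields

$$F''(s)=\mathcal L_v\Psi+t'\Big(2\partial_v\Psi_t+\Psi_{tt}\,t'+\frac{\omega_t}\omega\,\partial_v\Psi\Big).$$

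The expression in parentheses has absolute value at most $4\Lambda^3\|v\|$. By Lemma 5.1,

$$F''(s)\ge\Big(\Lambda^{-2}-\frac{8\Lambda^4}\lambda\Big)\|v\|^2>0.$$

Thus $F''>0$ at every zero of $F'$. If $F'(0)\ge0$, it follows that $F'>0$ on $(0,1]$, and so $f(x')>f(x)$. This proves the claim for $f$. □

Next we check that the walls do not obstruct the path. There are only $d$ blocks for $2^d-1$ keys, so most keys are overwritten. This is harmless because, in every interval of indices, one amplitude dominates the others and its key is still in place.

**Lemma 5.3** *For $t\in[0,K]$, all walls vanish at $(t,p(t))$.*

*Proof* Choose $k$ with $t\in[k-1,k]$. If $a\ge k$, then $z_a\le0$. If $a<k$, then

$$z_a(t,p(t))=\delta(t-a)+\sum_{a<l\le k}\alpha_l(t)\big(e_l(p(t))+\theta\big).$$

The first term is at most $\theta\le\theta m_a/100$. If $\alpha_k(t)>0$, then $t>k-\frac12$ and $e_k(p(t))=0$. So the term $l=k$ is at most $\theta m_a$.

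If $a<k-1$, let $j$ be an index of highest level $J$ in $\{a+1,\dots,k-1\}$. The integers $j\pm2^J$ are divisible by $2^{J+1}$, so this set lies strictly between them. In particular, $k\le j+2^J$. The next index of level $J$ is $j+2^{J+1}>k$, so block $J$ of $p(t)$ still equals $\xi_j$. The term $l=j$ is therefore at most $\theta m_a$.

For $i<J$, the set contains at most $2^{J-i}$ indices of level $i$. Their amplitudes, summed over all $i<J$, total at most

$$100^{J+1}\sum_{r\ge1}50^{-r}\le\frac{m_a}{49}.$$

Altogether,

$$z_a\le\Big(\frac\theta{100}+2\theta+\frac{2+\theta}{49}\Big)m_a<\frac{m_a}{16}\le\frac{H_a}{16}.\qquad\square$$

For $1\le k\le K$, define the relatively open set

$$U_k=\{(z,y)\in Q:\ e_l(y)>\tfrac12\ \text{ for all }l\ge k\}.$$

Let $\psi_k$ be the function obtained from (5.2) by replacing $\xi_{k+1},\dots,\xi_K$ with zero vectors. It depends only on the first $k$ keys.

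**Lemma 5.4** *We have $\psi=\psi_k$ on $U_k$. Moreover, on $U_k\cap\{T\ge k\}$,*

$$\psi=R(\widetilde W_0,\dots,\widetilde W_{k-1}),\qquad\widetilde W_a(z,y):=e^{G(y)}\Big[H_a(k)^2\,\vartheta\Big(\frac{z-L(a,y)}{H_a(k)}\Big)\Big]^q.\tag{5.5}$$

*Proof* Let $x\in U_k$ with $t=T(x)\ge k$, and put $m=m_{k-1}(t)$. Since $\alpha_k(t)\ge100$, we have $m=\max_{l\ge k}\alpha_l(t)$. By (5.1) and the definition of $U_k$,

$$z_{k-1}\ge m/2.$$

In particular, $P_{k-1}=z_{k-1}^2\ge2500$.

For $a\ge k$, formula (5.1) gives $z_a\le z_{k-1}-100\theta=z_{k-1}-1$. Also $H_a/4\le(m+\frac12)/4\le z_{k-1}-1$. Thus

$$P_a\le\max\{z_a,H_a/4\}^2\le(z_{k-1}-1)^2,$$

and so $W_a\le W_{k-1}-1$. Likewise $B\le W_{k-1}-1$. By (R3), all these arguments can be deleted from (5.2).

For $a<k$, we show that $W_a=\widetilde W_a$. There are two cases.

- If $\alpha_l(t)\le m_a(k)-1$ for all $l>k$, then (R3) gives $H_a(t)=H_a(k)$.
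- Otherwise $m_a(k)<m+1$, so both $H_a(t)$ and $H_a(k)$ are at most $m+2$. Since $z_a\ge z_{k-1}\ge(m+2)/4$, both thresholds give $P_a=z_a^2$.

This proves (5.5).

The same argument applies to $\psi_k$, for which $e_l\equiv1$ when $l>k$. The condition $T\ge k$ means $z\ge L(k,y)$, which is the same for both functions. The right side of (5.5) is also the same, because $H_a$ does not depend on the keys. Hence $\psi=\psi_k$ on $U_k\cap\{T\ge k\}$.

On $\{T<k\}$, the quantities $T,\omega,p,B$ and $W_0,\dots,W_{k-1}$ involve only the first $k$ keys, and the other walls vanish. So $\psi=\psi_k$ there as well. □

**Lemma 5.5** *For every $x\in U_K$ there is $x'\in Q$ with $\langle\nabla\psi(x),x'-x\rangle\le-\Lambda^{-13}$.*

*Proof* Let $x=(z,y)$ and $t=T(x)$.

Suppose first that $t>K$. Then (5.5) holds near $x$ with $k=K$. Each $\widetilde W_a$ is convex in $z$ and vanishes at $z=0$, so $z\,\partial_z\widetilde W_a\ge\widetilde W_a$. Each argument of positive weight exceeds $\widetilde W_{K-1}-1\ge1$. Hence $z\,\partial_z\psi(x)\ge1$, and $x'=(0,y)$ works.

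Now let $t\le K$. Write $p=p(t)$, $v=p-y$ and $x^*=(L(t,p),p)\in Q$. By Lemma 5.3 and (R3), $\Psi=B$ near $(t,p)$. Therefore

$$\partial_z\psi(x^*)=-\frac1{\bar t\,\omega(t,p)}\le-\Lambda^{-2}.$$

If $\|v\|\le\Lambda^{-4}/4$, then $\|x-x^*\|\le2\Lambda\|v\|$ gives $\partial_z\psi(x)\le-\Lambda^{-2}/2$. In this case take $x'=(z+1,y)\in Q$.

Otherwise take $x'=x^*$. The segment from $x$ to $x^*$ lies in one leaf, so $\langle\nabla\psi(x),x^*-x\rangle=\partial_v\Psi(t,y)$. By Lemma 5.1, the function $\omega(t,\cdot)\,(\Psi(t,\cdot)-\Psi(t,p))$ is convex, and it vanishes at $p$. Its gradient inequality at $y$ reads

$$\omega(t,y)\,\partial_v\Psi(t,y)\le-\omega(t,p)\big(\Psi(t,y)-\Psi(t,p)\big).$$

Since $\Psi\ge B$ with equality at $(t,p)$, the last difference is at least $\kappa\|v\|^2/\omega(t,y)$. Thus

$$\partial_v\Psi(t,y)\le-\Lambda^{-4}\|v\|^2\le-\Lambda^{-13}.\qquad\square$$

**Theorem 5.1** *There is an absolute constant $C$ with the following property. Let $d\ge2$ be an integer, $N\ge24d^2+1$ and $\epsilon\le2^{-Cd^2}$. For every randomized method making at most $2^d-2$ calls to the sum oracle in $X$, there is a smooth admissible pair of $C^\infty$ functions on which its output is $\epsilon$-stationary with probability at most $4^{-d}$. This remains true if the oracle returns all derivatives of $\psi$.*

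*Proof* We may assume $N=1+dn$. Indeed, extra variables can be left unused, and deleting them preserves $\epsilon$-stationarity.

Identify $Q$ with $X$ by rescaling $z$, and divide the functions of Lemma 5.2 by $\Lambda^{11}$. Their first two derivatives are bounded by $\Lambda^9$ on $Q$, and rescaling multiplies these bounds by at most $\Lambda^2$. The resulting pair is therefore smooth admissible. Lemmas 2.1 and 5.5, together with $8\sqrt N<\Lambda^2$, show that no point of $U_K$ is $\epsilon$-stationary when $\epsilon\le\Lambda^{-26}$. Take $C=26C_0$.

Choose the keys independently and uniformly. We may assume that the method makes exactly $K-1$ calls. Consider an auxiliary run, with the same random seed, in which call $k$ is answered using $\psi_k$ with the same scaling. Let $x^1,\dots,x^{K-1}$ be its queries and $x^K$ its output.

The point $x^k$ is independent of $\xi_k,\dots,\xi_K$. For fixed $y\in Y$, Hoeffding's inequality gives

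$$\mathbf P\big(e_l(y)\le\tfrac12\big)=\mathbf P\big(\langle\xi_l,y^{\ell(l)}\rangle\ge n/2\big)\le e^{-n/8}=e^{-3d}.$$

Hence $x^k\in U_k$ for all $k$, except with probability at most $K^2e^{-3d}\le4^{-d}$.

When this event holds, Lemma 5.4 shows that $\psi$ and $\psi_k$ agree on a relative neighborhood of each $x^k$. All their derivatives agree there. By induction, the true run coincides with the auxiliary run, so its output lies in $U_K$ and is not $\epsilon$-stationary. Averaging over the keys gives one pair with the stated property. □

### 5.3 Deterministic methods with a convex term

In Theorem 5.1, $f$ is only pseudoconvex. Against a deterministic method we can make it convex, as in [1], by choosing the direction of nonconvexity after the run.

**Theorem 5.2** *Let $N=2$. Consider the smooth admissible pairs in which $f$ is convex and $h$ is a concave quadratic function of one linear form. A deterministic method that finds an $\epsilon$-stationary point of every such pair needs $\Omega(\epsilon^{-1/6})$ calls to the sum oracle.*

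*Proof* Suppose that $r-1$ calls suffice, with $r\ge2$, and put $\rho=2r^4$. Let $\varphi$ be any function with 1-Lipschitz gradient on $X$.

If $|\partial_i\varphi(0)|>2$ for some $i$, then this derivative has constant sign on $X$. Bisection on an edge finds a point of slope at most $\epsilon'$ in $O(\log(1/\epsilon'))$ evaluations. Thus Theorem 2.2 remains valid, with a smaller constant, under the restriction $\|\nabla\varphi\|\le5$. We assume this restriction.

Run the method on $\varphi/(30\rho)$ for at most $r-1$ calls. Let $x^1,\dots,x^r$ list its queries and its next point, with repetitions if it stops early. There is a unit vector $w$ such that

$$|\langle w,x^i-x^j\rangle|\ge r^{-2}\|x^i-x^j\|\quad\text{for all }i,j,$$

because each pair excludes at most a fraction $r^{-2}$ of the circle. Put

$$h_0(x)=-\frac\rho2(\langle w,x\rangle+2)^2,\qquad u=\varphi-h_0.$$

The function $h_0$ is pseudoconvex on $X$. With $s=\langle w,x^i-x^j\rangle$, we have

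$$u(x^i)-u(x^j)-\langle\nabla u(x^j),x^i-x^j\rangle\ge\frac\rho2s^2-\frac12\|x^i-x^j\|^2\ge\frac\rho4s^2$$

and $\|\nabla u(x^i)-\nabla u(x^j)\|\le2\rho|s|$.

By Theorem 2.3, some convex $f_0$ with $8\rho$-Lipschitz gradient matches the values and gradients of $u$ at all the points $x^i$. On $X$,

$$\|\nabla f_0\|\le5+4\rho+16\sqrt2\rho\le30\rho.$$

So $(f_0,h_0)/(30\rho)$ belongs to the stated class and produces the same oracle answers. Consequently $x^r$ is the output, and it is $\epsilon$-stationary for this pair. Let $\bar x$ be as in Definition 2.2.

Obtain $\tilde x$ from $x^r$ by rounding to $\pm1$ every coordinate within $\epsilon$ of $\pm1$. Then $N_X(\bar x)\subseteq N_X(\tilde x)$. Comparing gradients through $x^r$, the slope of $\varphi$ at $\tilde x$ is at most

$$\sqrt2\epsilon+60\rho\epsilon+30\rho\epsilon\le200r^4\epsilon=:\epsilon'.$$

If $\epsilon'$ is small enough for Theorem 2.2, then $r=\Omega((r^4\epsilon)^{-1/2})$, which gives $r=\Omega(\epsilon^{-1/6})$. Otherwise $r=\Omega(\epsilon^{-1/4})$. □

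## 6 Conclusions

For a sum of two 1-Lipschitz pseudoconvex functions on a box, separate oracles give $\epsilon$-stationarity in $O(N\log^2(2N/\epsilon))$ calls. No method that sees only the sum, randomized or not, achieves a bound polynomial in $N$ and $\log(1/\epsilon)$. Keeping information on the individual terms, as the bundles in [1] do, is therefore necessary for such a bound on this class. The upper bound is attained by Algorithm 1; we make no such claim for the proximal method of [1].

Three questions remain open:

- Does a superpolynomial randomized lower bound hold when $f$ is convex?
- Does such a bound hold when both terms are pseudoconvex on all of $\mathbf R^N$ and queries are unrestricted?
- Can the square root in the exponent of the randomized bound be removed?
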